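# Stability of genetic networks under all gene disruptions and gene overexpressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boolean genetic network that has a stable state may lose all stable states when some genes are disrupted or overexpressed. This paper asks how hard it is to decide that no experiment has this effect. We show that the problem is $\Pi_2^p$-complete, even if all edges are repression edges and each gene has indegree at most 2, outdegree at most 2 and total degree at most 3. If any of these three bounds is lowered, the problem can be solved in polynomial time. In graph-theoretic terms, recognizing kernel-perfect digraphs is $\Pi_2^p$-complete, even for orientations of subcubic graphs. The same holds for recognizing critical kernel-imperfect digraphs. For unbounded degree, deciding whether a given number of disruptions can make a network stable under all further experiments is $\Sigma_3^p$-complete.

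*Keywords:* Genetic network; Boolean network; Stability; Kernel-perfect digraph; Polynomial hierarchy

## 1. Introduction

Gene regulation is often studied by disrupting or overexpressing some genes and measuring the expression pattern in which the cell settles. Akutsu, Kuhara, Maruyama and Miyano [1] analysed such experiments in a boolean model. They observed that an experiment can leave a network without any stable state, and they proved that testing the stability of the unperturbed network is NP-complete. These two facts suggest a question that they did not consider: *can we tell whether a given network remains stable under every experiment?* We call such a network *robustly stable*.

As an example, let genes $A,B,C$ repress one another cyclically, and let each be repressed also by its own constantly expressed gene $A',B',C'$. This network is stable, and it remains so under every experiment on at most two genes. It has no stable state when $A',B',C'$ are all disrupted.

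The main result of this paper is that testing robust stability is $\Pi_2^p$-complete at the smallest degrees for which a strongly connected component can be more than a single cycle. Table 1 lists the results. There, *subcubic* means that indegrees and outdegrees are at most 2, total degrees are at most 3, and no two genes regulate each other.

**Table 1.** Summary of results

| Problem | Constraints | Complexity |
|---|---|---|
| Robust stability | Indegree $\le1$, or outdegree $\le1$, or total degree $\le2$ | Polynomial |
| Robust stability | Subcubic & repression only | $\Pi_2^p$-complete |
| Stability under all experiments on at most $C$ genes, $C$ fixed | Subcubic & repression only | NP-complete |
| Criticality (Section 5.1) | Subcubic & repression only | $\Pi_2^p$-complete |
| Repair by disruptions (Section 5.2) | Repression only | $\Sigma_3^p$-complete |

Stable states of boolean networks have been studied from several directions. Kosub [11] classified the complexity of their existence, and Kabir et al. [10] counted them under perturbations of designated genes. Bridoux et al. [4] obtained completeness at the second level of the polynomial hierarchy when only the signed graph is given and the rules may vary. The closest structural work is by Richard [13], who characterized by forbidden subnetworks the non-expansive networks in which every subnetwork has a fixed point. Our result shows that networks of AND nodes have no such characterization by efficiently recognizable subnetworks, unless NP = coNP.

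When all edges are repression edges, stable states are the kernels of a digraph (see [14]). The existence of a kernel is NP-complete even for planar digraphs of total degree 3 [8]. Robust stability then becomes *kernel-perfectness*, whose complexity is posed as a problem in [7]. Andres and Hochstättler [2] proved that recognizing perfect digraphs is coNP-complete. Together with the theorem of Boros and Gurvich [3], their results show that kernel-perfectness is coNP-hard, and we know of no stronger lower bound. A weaker property, that every maximal semikernel is a kernel, is known to be $\Pi_2^p$-complete [6].

The difficulty is that an experiment may touch *any* gene, including those inside the gadgets of a reduction. In the reduction of [1], for instance, disrupting one clause gene always destroys stability. We therefore put almost all genes on one long cycle, arranged so that breaking this cycle anywhere produces a stable state. A similar principle appears in self-checking asynchronous circuits, which halt when a gate is stuck [16]. Our proof builds on two elementary facts about kernels, due to Neumann-Lara [12] and Duchet [5].

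## 2. Robust stability in the boolean model

We use the model of [1]. A *genetic network* $G$ consists of a set $V$ of $n$ genes and a boolean rule for each gene. There is an edge $u\to v$ if the rule of $v$ depends on $u$, and no rule depends on its own gene. Rules are given by truth tables, or as conjunctions or disjunctions of literals.

An *experiment* fixes some genes to 0 (disruption) and some to 1 (overexpression). Its *cost* is the number of fixed genes, possibly zero. The other genes are *free*. A state $V\to\{0,1\}$ is *stable* under an experiment if it takes the fixed values and satisfies the rules of all free genes. If there is no such state, the experiment is *destabilizing*. A network is *robustly stable* if it has no destabilizing experiment, and *natively stable* if the empty experiment is not destabilizing.

In a *repression network*, each rule is the conjunction of the negations of its inputs. We identify such a network with its directed graph and read $u\to v$ as "$u$ represses $v$". Two genes are *adjacent* if either represses the other. A *kernel* is a set of pairwise non-adjacent genes that represses every gene outside it. (The usual convention reverses all edges, which does not affect our results.) A graph is *kernel-perfect* if each induced subgraph $G[W]$ has a kernel.

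**Proposition 1.** *Let $e$ be an experiment on a repression network $G$, and let $W_e$ be the set of free genes not repressed by an overexpressed gene. Then $G$ has a stable state under $e$ if and only if $G[W_e]$ has a kernel. Hence $G$ is robustly stable if and only if it is kernel-perfect.*

**Proof.** A free gene outside $W_e$ satisfies its rule exactly when its value is 0. Once these values are set, all inputs to $W_e$ from outside are 0. The rules in $W_e$ then say that its expressed genes form a kernel of $G[W_e]$. Finally, every $W\subseteq V$ equals $W_e$ for the experiment disrupting $V\setminus W$. □

An edge is *one-way* if its reverse is absent. Otherwise the two edges form a *mutual pair*. A *one-way cycle* is a directed cycle of one-way edges. A *semikernel* is a set $S$ of pairwise non-adjacent genes such that every gene repressing a member of $S$ is itself repressed by a member of $S$.

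**Proposition 2** ([12] for (i), [5] for (ii)).

(i) *Let $S$ be a semikernel. If deleting $S$ and all genes repressed by $S$ leaves a graph with a kernel, then the original graph has a kernel.*

(ii) *A graph without one-way cycles has a kernel.*

**Proof.** (i) No remaining gene is adjacent to a member of $S$. Thus the union of $S$ with a kernel of the remaining graph is a kernel.

(ii) If the graph is non-empty, some gene $v$ has no incoming one-way edge. Then $\{v\}$ is a semikernel, and we use (i) and induction. □

## 3. Destabilizing experiments

### 3.1. General bounds

Among the sets of free genes of destabilizing experiments, call the inclusion-minimal ones *cores*. A network is robustly stable exactly when it has no core. By Proposition 1, a core of a repression network induces a graph without a kernel. The following observation is standard for kernels, and we state it for arbitrary rules.

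**Proposition 3.** *A core has at least two genes and induces a strongly connected graph.*

**Proof.** Let $e$ be a destabilizing experiment whose set of free genes is the core $W$. Since no gene regulates itself, $|W|\ge2$. Suppose that $W$ splits into non-empty sets $W_1,W_2$ with no edge from $W_2$ to $W_1$.

Extend $e$ by fixing $W_2$ arbitrarily. By minimality there is a stable state, and its values on $W_1$ satisfy the rules of $W_1$ whatever values $W_2$ takes. Now extend $e$ instead by fixing $W_1$ to these values. Again there is a stable state. It is also stable under $e$, a contradiction. □

This gives the largest cost that may be needed to expose an instability.

**Proposition 4.** *A network of maximum indegree $D\ge1$ that is not robustly stable has a destabilizing experiment of cost at most $(1-1/D)n$. The bound is attained whenever $n/D$ is an odd integer at least 3.*

**Proof.** Take a destabilizing experiment whose free genes form a core $W$. Keep only its values on the $q$ genes outside $W$ that regulate $W$. The rules of $W$ still cannot be satisfied. Each gene of $W$ has an input in $W$, so
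$$q\le(D-1)|W|\le(D-1)(n-q),$$
which gives the bound.

For equality, take a repression cycle of length $n/D$ and give each of its genes $D-1$ private repressors without inputs. The cycle is the only induced subgraph without a kernel. By Proposition 1, a destabilizing experiment must fix every private repressor. □

### 3.2. Special cases

**Proposition 5.** *Robust stability can be tested in polynomial time if all indegrees are at most 1, or all outdegrees are at most 1, or all total degrees are at most 2.*

**Proof.** In each case, the directed cycles are disjoint and chordless, and they are the only possible cores. Moreover, no gene outside a cycle regulates two genes of that cycle. By fixing outside genes, we can therefore restrict the rules on a cycle independently of one another.

Each restricted rule is a constant, the identity or the negation. The restricted cycle has no stable state exactly when there is no constant and the number of negations is odd. Whether such restrictions exist can be read from the rules. □

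## 4. Hardness of testing robust stability

Let $\varphi(x,y)$ be a formula in conjunctive normal form, with $x=(x_1,\dots,x_p)$ and non-empty clauses $C_1,\dots,C_m$, where $p,m\ge1$. Call an assignment to $x$ *good* if some $y$ satisfies $\varphi(x,y)$, and *bad* otherwise. Deciding whether all assignments are good is $\Pi_2^p$-complete [17].

We first construct a repression network $H$ of unbounded degree from $\varphi$, and then reduce its degree.

### 4.1. Unbounded indegree case

Some genes of $H$ are *selectors*. They form layers $L_1,\dots,L_{2p+m}$, ordered cyclically.

- $L_{2i-1}=\{s_i^0,s_i^1\}$, where $s_i^0$ is labelled $\neg x_i$ and $s_i^1$ is labelled $x_i$.
- $L_{2i}=\{t_i^0,t_i^1\}$. These have no labels. We call $t_i^0$ the *switch* of $x_i$.
- $L_{2p+h}$ has one selector for each literal of $C_h$, labelled by that literal.

The only *supporter* of $s_i^b$ is $t_i^b$. The supporters of any other selector are all members of the next layer.

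Let $N$ be the number of selectors other than switches, and let $M=2N+1$. Take *blocks* $B_j=\{a_j,g_j,o_j\}$ for $j\in\{0,\dots,2N\}$, with indices read modulo $M$. Identify the $N$ selectors with $o_1,o_3,\dots,o_{2N-1}$, and add each switch $t_i^0$ to the block containing $t_i^1$. No two odd-numbered blocks are consecutive. We call $g_j$ the *guard* of the selectors in $B_j$.

The edges of $H$ are as follows.

1. There are one-way edges $a_j\to g_j\to o_j\to a_{j+1}$ for every $j$. If $o_j=t_i^1$, there are also one-way edges $g_j\to t_i^0\to t_i^1$.
2. Every other pair of genes in the same block or in consecutive blocks is joined by a mutual pair.
3. Further mutual pairs, called *links*, join the guard of each selector to each of its supporters. Links also join any two selectors with complementary labels.

Every link joins two distinct odd-numbered blocks. The genes other than switches are called *ring genes*. Note that every one-way cycle of $H$ contains all ring genes, and that all neighbours of a switch are ring genes.

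For an assignment $x$, let $H_x$ be obtained from $H$ by deleting the switches $t_i^0$ with $x_i=1$.

**Proposition 6.** *If $H_x$ has a kernel, then $x$ is good.*

**Proof.** Let $K$ be a kernel of $H_x$. We use the following observation.

$(*)$ *If $v\in K$ and $u\to v$ is a one-way edge of $H_x$ inside a block, then a link joins $u$ to a member of $K$.*

Indeed, $u\notin K$, so some $w\in K$ represses $u$. We have $w\ne v$ because the edge is one-way. All other genes of this block and of the two neighbouring blocks are adjacent to $v$. Hence $w$ lies outside these blocks and is joined to $u$ by a link.

We draw three consequences from $(*)$.

(a) No $g_j$ is in $K$, because $a_j$ has no link. Similarly, $o_j\notin K$ for even $j$, because $g_j$ then has no link.

(b) If a selector is in $K$, then so is one of its supporters.

(c) If $t_i^b\in K$, then $x_i=b$. For $b=0$ this follows from the definition of $H_x$. For $b=1$, the only link at $t_i^0$ leads to the guard of $s_i^0$, which is not in $K$. Thus $t_i^0$ must be absent.

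Next we show that $K$ contains a selector. Otherwise, by (a), it is a non-empty subset of $\{a_0,\dots,a_{2N}\}$. If $a_j\in K$, some member of $K$ represses $o_{j-1}$, and the only possibilities are $a_{j-2}$ and $a_{j-1}$. The latter is adjacent to $a_j$, so $a_{j-2}\in K$. Since $M$ is odd, repeating this argument puts every $a_j$ in $K$, which is impossible.

By (b), $K$ now meets every layer. By (b) and (c), it contains $s_i^{x_i}$ for each $i$. The labels occurring in $K$ contain no complementary pair, include the literals describing $x$, and include a literal of every clause. Hence $x$ is good. □

We need the converse for more than induced subgraphs. After the degree is reduced, an experiment will be able to remove some edges at a gene of $H$ while keeping others. We arrange that it can do so only in a prescribed order.

Number the mutual pairs of $H$ by $1,\dots,k$. Both edges of pair $\ell$ have *level* $\ell$, and one-way edges of $H$ have level 0. A *trimming* $T$ of $H$ is specified by a set $U$ of genes and two functions $\alpha,\beta:U\to\{0,\dots,k\}$. Its genes are those of $U$, and it keeps an edge $u\to v$ of $H[U]$ exactly when
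$$\operatorname{level}(u\to v)\ \ge\ \max\{\beta(u),\alpha(v)\}.$$

A gene $v$ is *intact* if $v\in U$ and $\alpha(v)=\beta(v)=0$. All edges between intact genes are kept, and induced subgraphs are the trimmings with $\alpha=\beta=0$. Define the assignment $x(T)$ by setting $x_i=0$ if $t_i^0$ is intact and $x_i=1$ otherwise.

**Proposition 7.** *If a trimming $T$ has no kernel, then all ring genes are intact and $x(T)$ is bad.*

**Proof.** *Step 1: trimming creates no new one-way cycle.* Let $Z$ be a cycle whose edges are one-way in $T$, and let $u\to v$ be an edge of $Z$ of largest level $\ell$. Suppose that $\ell>0$. Then $v\to u$ is an edge of $H$ of level $\ell$ that is missing from $T$. Thus $\alpha(u)>\ell$ or $\beta(v)>\ell$. In the first case the edge of $Z$ entering $u$ has level greater than $\ell$. In the second case the edge of $Z$ leaving $v$ does. Both contradict the choice of $\ell$.

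Hence all edges of $Z$ have level 0. It follows that $Z$ contains all ring genes and that they are intact. By Proposition 2(ii), $T$ has such a cycle, which proves the first assertion.

Deleting any ring gene destroys all one-way cycles of $T$. Since $T$ has no kernel, Proposition 2 gives:

$(**)$ *No semikernel of $T$ contains or represses a ring gene.*

*Step 2: if $t_i^0$ is not intact, then $t_i^0\to t_i^1$ is not an edge of $T$.* Otherwise $\beta(t_i^0)=0$ and $\alpha(t_i^0)>0$. All neighbours of $t_i^0$ are intact, so every edge of $H$ leaving $t_i^0$ is kept. The only one-way edge of $H$ entering $t_i^0$ is removed. Thus $\{t_i^0\}$ is a semikernel repressing $t_i^1$, contrary to $(**)$.

*Step 3: $x=x(T)$ is bad.* Suppose that $\varphi(x,y)$ is true. Let $S$ consist of $s_i^{x_i}$ and $t_i^{x_i}$ for all $i$, and one selector with a true label from each clause layer. The members of $S$ are intact. They lie in distinct odd-numbered blocks and have no complementary labels, so they are pairwise non-adjacent.

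Let $u\to v$ be an edge of $T$ with $v\in S$. The only selector adjacent to $t_i^0$ is $t_i^1$, so Steps 1 and 2 show that $u$ is intact. There are three cases.

- The edge belongs to a mutual pair of $H$. Then $v$ represses $u$ in $T$.
- The gene $u$ is the guard of $v$. Then the member of $S$ in the next layer is a supporter of $v$ and represses $u$ in $T$.
- The edge is $t_i^0\to t_i^1$. This cannot happen, since $t_i^1\in S$ means that $t_i^0$ is not intact.

Therefore $S$ is a semikernel containing ring genes, contrary to $(**)$. □

### 4.2. Bounded indegree case

We now define a repression network $G(\varphi)$. Replace each gene $v$ of $H$ by a directed path $P_v$ through the genes
$$v_0^-,\ v_1^-,\ \dots,\ v_k^-,\ v_k^+,\ \dots,\ v_1^+,\ v_0^+,$$
with one *relay gene* inserted between each two consecutive genes of this list. We call the genes $v_\ell^-$ *entries* and the genes $v_\ell^+$ *exits*. Replace each edge $u\to v$ of level $\ell$ by the edge $u_\ell^+\to v_\ell^-$.

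A gene of $H$ has at most two incoming and two outgoing edges of level 0. It has at most one incoming and one outgoing edge of each other level. Hence $G(\varphi)$ is subcubic. It can be constructed in polynomial time.

For a trimming $T$, let $W(T)$ be the union, over $v\in U$, of the subpaths of $P_v$ from $v^-_{\alpha(v)}$ to $v^+_{\beta(v)}$.

**Proposition 8.**

(i) *Every core of $G(\varphi)$ equals $W(T)$ for some trimming $T$.*

(ii) *For any trimming $T$, the graph induced by $W(T)$ has a kernel if and only if $T$ has one.*

**Proof.** (i) Let $W$ be a core, and consider a maximal subpath of $P_v$ contained in $W$. By Proposition 3, its first gene has an input in $W$, which must lie on another path. That first gene is therefore an entry. Likewise, its last gene is an exit. The subpath thus contains the middle relay of $P_v$, so each $P_v$ has at most one such subpath. Their endpoints define $U$, $\alpha$ and $\beta$.

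(ii) The edge $u_\ell^+\to v_\ell^-$ lies inside $W(T)$ exactly when the corresponding edge $u\to v$ belongs to $T$. Consider a stable state of the graph induced by $W(T)$. Each relay negates its predecessor. Hence all exits of $P_v$ in $W(T)$ have the same value $\kappa(v)$, equal to the value of $v_k^-$. By induction along the entries, $v_\ell^-$ has value
$$\bigwedge\{\neg\kappa(u):\ u\to v\text{ is an edge of }T\text{ of level at most }\ell\}.$$
Taking $\ell=k$ shows that $\kappa$ is a stable state of $T$.

Conversely, let $\kappa$ be a stable state of $T$. Give the exits of $P_v$ the value $\kappa(v)$, the entries the displayed values, and each relay the negation of its predecessor. This satisfies all rules. □

**Proposition 9.** *The network $G(\varphi)$ has the following properties.*

(i) *It is natively stable if and only if the all-zero assignment $\mathbf 0$ is good.*

(ii) *If $x$ is bad and has $w$ ones, then some experiment consisting of $w$ disruptions is destabilizing, and so is one consisting of $w$ overexpressions.*

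(iii) *If it has a core, then some assignment is bad. If it has a core other than the set of all genes, then some assignment other than $\mathbf 0$ is bad.*

**Proof.** (i) By Propositions 6 and 7, $H=H_{\mathbf 0}$ has a kernel exactly when $\mathbf 0$ is good. Apply Proposition 8(ii) with $T=H$.

(ii) For each switch $t=t_i^0$ with $x_i=1$, disrupt $t_k^+$ or, alternatively, overexpress the middle relay of $P_t$. In a stable state all exits of these paths have value 0. Such a state would restrict to a stable state of the graph induced by $W(H_x)$. This is excluded by Propositions 6 and 8(ii).

(iii) By Proposition 8, the core is $W(T)$ for a trimming $T$ without a kernel. By Proposition 7, $x(T)$ is bad and all ring genes are intact. If $x(T)=\mathbf 0$, the switches are intact too, and $W(T)$ contains all genes. □

**Theorem 10.** *Testing robust stability is $\Pi_2^p$-complete. It remains so for natively stable subcubic repression networks, also when only disruptions or only overexpressions are allowed. In particular, recognizing kernel-perfect digraphs is $\Pi_2^p$-complete, even for orientations of graphs of maximum degree 3.*

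**Proof.** Robust stability says that for every experiment there is a stable state, and a state can be checked in polynomial time. Thus the problem is in $\Pi_2^p$.

Given a formula, add a new universal variable $x_0$ and insert $\neg x_0$ into every clause. In the resulting formula $\varphi$, all assignments with $x_0=0$ are good. All its assignments are good exactly when this was true of the original formula.

By Proposition 9(i), $G(\varphi)$ is natively stable. If all assignments are good, it is robustly stable by Proposition 9(iii). Otherwise, by Proposition 9(ii), it can be destabilized by disruptions alone and by overexpressions alone. The last assertion follows from Proposition 1. □

Note that each relay can be replaced by a path with any odd number of relays without changing the proofs. The edges between different paths $P_v$ form a forest in the underlying undirected graph. Therefore Theorem 10 also holds under any fixed lower bound on the girth.

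The construction also strengthens the NP-completeness theorem of [1].

**Theorem 11.** *Among subcubic repression networks, it is NP-hard to distinguish those that are robustly stable from those that are not natively stable. For each fixed $C\ge0$, testing stability under all experiments of cost at most $C$ is NP-complete.*

**Proof.** Regard an instance of SAT as a formula $\varphi(x_1,y)$ in which $x_1$ does not occur. Both assignments to $x_1$ are good if the instance is satisfiable, and both are bad otherwise. Hardness follows from Proposition 9(i) and (iii). For fixed $C$, one stable state for each of the $O(n^C)$ experiments is a certificate. □

## 5. Criticality and repair of networks

We next consider two related problems.

### 5.1. Criticality

Call a network *critical* if it is not natively stable but is stable under every non-empty experiment. These are the 0-critical networks of [13]. By Proposition 1, critical repression networks are the *critical kernel-imperfect digraphs* [9], the minimal obstructions to kernel-perfectness. Odd repression cycles are the simplest examples.

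**Theorem 12.** *Testing criticality is $\Pi_2^p$-complete, even for subcubic repression networks.*

**Proof.** Criticality is the conjunction of a coNP condition and a $\Pi_2^p$ condition, so it is in $\Pi_2^p$.

By Proposition 9, $G(\varphi)$ is critical exactly when $\mathbf 0$ is the only bad assignment. Modify a given formula as in the proof of Theorem 10, and then add the clause $x_0\vee x_1\vee\dots\vee x_p$. Now $\mathbf 0$ is bad, and every other assignment with $x_0=0$ is good. An assignment $(1,x)$ is good exactly when $x$ is good for the given formula. Hence the network is critical if and only if all assignments of the given formula are good. □

### 5.2. Repair

The *repair problem* asks, given a network and an integer $c$, whether at most $c$ genes can be disrupted so that no experiment containing these disruptions is destabilizing. For a repression network, this asks whether deleting at most $c$ genes leaves a kernel-perfect graph.

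**Theorem 13.** *The repair problem is $\Sigma_3^p$-complete, even for repression networks.*

**Proof.** Membership follows by quantifying over the disrupted genes, the experiment and the stable state, in this order.

For hardness, we use the $\Sigma_3^p$-complete problem of deciding $\exists z\,\forall x\,\exists y\ \psi(z,x,y)$, where $\psi$ is in conjunctive normal form [17]. Let $z=(z_1,\dots,z_c)$. Replace the literal $z_i$ by a new variable $z_i^1$ and the literal $\neg z_i$ by a new variable $z_i^0$, and add the clauses $z_i^0\vee z_i^1$. The resulting formula $\varphi$ is monotone in the $2c$ new variables. Construct $H$ from $\varphi$ as in Section 4.1, with both the new variables and $x$ universal.

Let $Z$ be a set of switches of new variables. By Propositions 6 and 7, $H-Z$ is kernel-perfect exactly when every assignment giving the value 1 to the variables of $Z$ is good. The added clauses then force $Z$ to contain a switch of each pair $z_i^0,z_i^1$. If $|Z|\le c$, it contains exactly one from each pair and so encodes an assignment to $z$. For such a set, monotonicity shows that $H-Z$ is kernel-perfect exactly when $\forall x\,\exists y\ \psi(z,x,y)$ holds.

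It remains to make all other deletions useless. Replace every gene except these $2c$ switches by $c+1$ pairwise non-adjacent copies, with edges between copies whenever the originals have them.

Duplicating genes does not change whether a graph is kernel-perfect. The original graph is an induced subgraph of the new one. Conversely, each induced subgraph of the new graph arises by duplication from an induced subgraph of the original, and a kernel lifts by taking all present copies of its members.

After at most $c$ deletions, every duplicated gene still has a copy. Thus the remaining graph is kernel-perfect exactly when $H-Z$ is, where $Z$ is the set of deleted switches of new variables. The new network can therefore be repaired with $c$ disruptions if and only if the given sentence is true. □

## 6. Concluding remarks

Unless NP = coNP, neither robust stability nor its failure has short certificates in general, even when each gene takes part in at most three interactions. This depends on experiments acting on genes. If individual edges could also be removed, a repression network would withstand all experiments exactly when it has no odd directed cycle, by Richardson's theorem [15]. That condition is easy to test.

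Two questions remain open. Our networks need not be planar, and we do not know the complexity of robust stability for planar repression networks. The proof of Theorem 13 uses unbounded degree, and we do not know whether the repair problem remains $\Sigma_3^p$-complete for indegree 2.
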